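# The price of a perfect optimizer: coverage and rounds in Curious Explorer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curious Explorer, introduced by Miani, Parton and Romito, builds a restart distribution for policy gradient methods by rewarding poorly visited states and passing this reward to an optimizer. Its analysis treats the error of the optimizer as a cost. We ask whether a more accurate optimizer makes a better explorer, and show that in the worst case the opposite holds. With $S$ states, a perfect optimizer loses a factor of order $S$ in coverage under the linear threshold schedule, and a factor of order $\ln S$ under the best choice of rewarded sets. Both orders are tight. Replacing the optimizer by a single step, which imitates the episodes that end in poorly visited states, removes these losses. The same step also removes the *exploitative factor* of the MDP, which can be of order $S$, from the number of rounds. With $A$ actions and horizon $H$, after $H\ln A\,\ln(e/\epsilon)$ rounds no policy puts more than $\epsilon$ mass on the states that remain poorly visited. This guarantee has a model-free sampled version that needs no coverage assumption, and whose number of rounds is optimal up to a constant among all algorithms with the same batch size.

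## 1 Introduction

Since the work of Kakade and Langford [KL02], global guarantees for policy gradient methods have depended on a *mismatch coefficient*, which compares the visits of a good policy with the restart distribution [AKLM21]. When the environment only restarts from a fixed state, a wider restart distribution has to be simulated by running exploratory policies first.

A recipe for finding such policies goes back to $\mathrm E^3$ [KS02] and R-MAX [BT02]: mark the states that have been seen too rarely, find the best policy for reaching them, and repeat. Curious Explorer (CE) [MPR21] isolates this recipe. In round $n$ it gives reward 1 to the set $\mathcal K_n$ of states whose accumulated visitation is below a threshold $\beta_n$, and calls an arbitrary optimizer. With a constant threshold $\beta$ and optimization errors $\epsilon_n$, the guarantee of [MPR21, Theorem 1 and Appendix A] is

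$$\max_\pi d^\pi(\mathcal K_N)\le \frac2N\Big(\sum_n\epsilon_n+\beta S+\mathfrak e\Big),\qquad \mathfrak e:=\sum_s\max_\pi d^\pi(s), \tag{1}$$

where $d^\pi$ is the state visitation distribution. The *exploitative factor* $\mathfrak e$ is interpreted there as the cost of discovering the structure of the MDP. The experiments use the linear schedule $\beta_n=\beta n$, with the aim of giving every state an average visitation of at least $\beta$.

The bound (1) is best when the errors vanish, which suggests that a perfect optimizer is the ideal subroutine. To our knowledge, nobody has asked whether it is.

## 2 Original contribution

We determine what a perfect optimizer costs CE, and show that a much weaker subroutine avoids the cost. This subroutine, the *imitation step*, makes one multiplicative update of the current policy per round.

Let $\beta^*$ be the largest visitation that one policy can give to all states at once. The table shows worst-case behaviour when all restarts are from the initial state. The restart mixture of [MPR21] changes the entries by constant factors.

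| Subroutine | Coverage, linear schedule | Coverage, best choice of sets | Rounds, constant threshold |
|---|---|---|---|
| Perfect optimizer | $\sim 2\beta^*/S$ | $\sim\beta^*/\ln S$ | at least of order $\mathfrak e$ |
| Imitation step | $(1-\epsilon)\beta^*$ | $(1-\epsilon)\beta^*$ | $H\ln A\,\ln(e/\epsilon)$ |

Inaccuracy is in fact necessary. On some MDPs, an optimizer with relative error $\epsilon$ obtains only a fraction $O(\epsilon+1/\ln S)$ of $\beta^*$, see Theorem 2.

With the imitation step and a feasible linear schedule, the policy changes only finitely many times. This gives an explicit mismatch bound for the limiting restart distribution, see Theorem 3. Bounding the mismatch of the output of CE was left open in [MPR21].

Finally, the bound on rounds holds when everything is estimated from trajectories, see Theorem 5. No model, planner or confidence bonus is used.

## 3 Related Work

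PC-PG [AHKS20] and GOSPRL [TPVL21], like CE, direct the agent to a thresholded set and solve the resulting problem before changing the set. Al-Marjani, Tirinzoni and Kaufmann [ATK23] observe that the guarantee of GOSPRL amounts to reaching each state separately, which can be $S$ times slower than necessary. Their algorithm CovGame uses graded rewards instead, and reaches the optimal rate of uniform coverage up to a constant factor. Theorems 1–3 identify the actual price of 0/1 rewards, and show that it depends on the optimizer.

Other constructions of exploratory mixtures solve one problem per state [JKSY20], use of order $SA$ planning calls per layer up to logarithms [LYCF24], or use a number of calls that grows with coverability [AFK24]. Coverability [XFB+23] is the finite-horizon counterpart of $\mathfrak e$. Theorem 4 replaces the planning calls by policy evaluations, and their number depends on neither $S$ nor $\mathfrak e$. Passing a sequence of auxiliary rewards to an online learner is a known idea [ZODS21, RC26]. What we need beyond it is a multiplicative guarantee, since the values involved can be very small.

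Zhang, Jiang, Zhou and Ji [ZJZJ22] learn finite-horizon MDPs in a number of batches nearly linear in the horizon. Between batches they solve a design problem in an estimated model, whereas Theorem 5 uses one update of the policy table. Our lower bound on batches adapts their combination-lock argument.

The imitation step is not new. It is the EM update of Dayan and Hinton [DH97], recently studied as *success conditioning* for a fixed reward [Rus26, BS26]. Its damped form runs the Prod forecaster [CMS07] at each state, in the manner of [EKM09]. Our Lemma 1 treats changing rewards by telescoping and log-convexity, as Cohen, Cousins, Lee and Yang [CCLY19] do for the John ellipsoid. We also use the be-the-leader inequality [KV05] and the harmonic analysis of greedy covering [Chv79]. The starvation in Theorem 1 resembles the instability of maximum-size scheduling in switches [MMAW99].

## 4 Background

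We consider a finite MDP with state space $\mathcal S$ of size $S$, with $A\ge2$ actions, transitions $\mathcal P$, initial state $s_0$ and discount $\gamma\in(0,1)$. We set $H=1/(1-\gamma)$, $L_m=\sum_{k=1}^m1/k$ and $\mathcal P_aU(s)=\sum_{s'}\mathcal P(s'|s,a)U(s')$.

An *episode* is a trajectory stopped at an independent time $T$ with $\mathbb P(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. The *state visitation distribution* $d^\pi_\mu$ is the law of $s_T$ when the episode starts from $\mu$ and follows the stationary policy $\pi$. We write $d^\pi$ when it starts from $s_0$. Values are normalized: for a reward $r$,

$$V^\pi(\mu)=\mathbb E^\pi_\mu\, r(s_T,a_T),\qquad Q^\pi(s,a)=(1-\gamma)r(s,a)+\gamma \mathcal P_aV^\pi(s).$$

> **Algorithm 1: Curious Explorer.** Fix thresholds $\beta_n$ and a weight $\lambda\in[0,\frac12]$. Let $\mu_0=\delta_{s_0}$ and let $\pi_1$ be uniform. For $n=1,2,\dots$:
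> 1. Set $D_n=d^{\pi_n}_{\mu_{n-1}}$ and $C_n=D_1+\dots+D_n$.
> 2. Set $\mathcal K_n=\{s:C_n(s)\le\beta_n\}$ and $r_n=\mathbf 1_{\mathcal K_n}$.
> 3. Set $\mu_n=\lambda D_n+(1-\lambda)\delta_{s_0}$.
> 4. Obtain $\pi_{n+1}$ from a subroutine applied to the reward $r_n$.

In [MPR21] the weight is $\lambda=\frac12$ and rounds are numbered from 0. We number them from 1, so that the linear schedule compares $\beta$ with the average $\bar D_n=C_n/n$. As in [MPR21], the distributions $D_n$ are known exactly, except in Section 5.3.

A run *sustains* the level $\beta$ if $\liminf_N\min_s\bar D_N(s)\ge\beta$. The benchmarks are

$$\beta^*=\max_\pi\min_s d^\pi(s),\qquad b=(1-\lambda)\beta^*.$$

For $\lambda=0$ no run sustains more than $\beta^*$, because the distributions $d^\pi$ form a convex set. The factor $1-\lambda$ comes from the inequality

$$d^\pi_{\mu_n}\ge(1-\lambda)\,d^\pi\qquad\text{for all }\pi\text{ and }n\ge0. \tag{2}$$

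We also set $\theta=\lambda(1-\gamma)$, which is less than $\frac12$.

An optimizer has *relative error* $\epsilon$ if its output always satisfies

$$d^{\pi_{n+1}}_{\mu_n}(\mathcal K_n)\ge\max_\pi d^\pi_{\mu_n}(\mathcal K_n)-\epsilon\max_\pi d^\pi(\mathcal K_n).$$

It is *perfect* if $\epsilon=0$. It may have memory, and may break ties in any way.

## 5 Results

All proofs are in Appendix A.

### 5.1 The exploration phase with a perfect optimizer

We begin with the linear schedule.

**Theorem 1.** *Run Algorithm 1 with $\beta_n=\beta n$ and a perfect optimizer.*

*(i) On every MDP, the run sustains $\beta$ whenever $\beta\le 2b/(S+1)$.*

*(ii) Let $m\ge2$ and $0<\eta\le1/(2m)$. There is an MDP with $S=m+2$ and $\beta^*=\gamma/(2m+2)$, and a state $g$, such that for every perfect optimizer and every $\beta$ with*

$$\frac{2\beta^*}{(1-2\theta)(S-2)}<\beta\le\beta^*,$$

*we have $\limsup_N\bar D_N(g)\le4\eta\beta^*$.*

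For $\lambda=0$, the largest level that is always sustained thus lies between $2\beta^*/(S+1)$ and $2\beta^*/(S-2)$. Above it, one state can receive an arbitrarily small share of the visits. In the example, the other states fall below the threshold in turn, so one of them is always slightly more attractive than $g$. The experimental values $\gamma=0.95$, $\lambda=\frac12$, $\beta=1/(2S)$ of [MPR21] are in the bad range when, for instance, $S=10$.

Raising the threshold in large steps reduces the loss to a logarithm. No choice of rewarded sets does better.

**Theorem 2.** *(i) Let $\tau>S$ be an integer and $\beta_n=\beta\tau\lceil n/\tau\rceil$. With a perfect optimizer, Algorithm 1 sustains $\beta$ whenever $0<\beta\le(1-S/\tau)\,b/L_S$.*

*(ii) For every $m\ge2$ and $\epsilon>0$ there is an MDP with $m+1$ states and the following property. Let the sets $\mathcal K_n$ be chosen by any rule such that, from some round on, they are nonempty and exclude $s_0$. Then every optimizer with relative error $\epsilon$ gives*

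$$\limsup_N\min_s\bar D_N(s)\le\frac{\beta^*}{1-\theta}\Big(\sqrt\epsilon+\frac1{\sqrt{L_m}}\Big)^2.$$

Empty sets are excluded in (ii) because every policy is optimal for them. The proof of (i) makes no use of such rounds. For $\lambda=0$, as $\tau\to\infty$ and $\epsilon\to0$, the two bounds become $\beta^*/L_S$ and $\beta^*/L_{S-1}$.

### 5.2 The exploration phase with one imitation step

Let $V_n,Q_n$ be the value functions of the *current* policy $\pi_n$ for the reward $r_n$. The *imitation step with damping* $\xi\ge0$ is

$$\pi_{n+1}(a|s)=\pi_n(a|s)\,\frac{\xi+Q_n(s,a)}{\xi+V_n(s)}, \tag{3}$$

with no change where the denominator vanishes. For $\xi=0$, it copies the action frequencies of the episodes of $\pi_n$ that end in $\mathcal K_n$. Damping gives every episode an additional weight $\xi$.

**Theorem 3.** *Let $\epsilon\in(0,1)$ and $0<\beta\le(1-\epsilon)b$. Run Algorithm 1 with $\beta_n=\beta n$ and the imitation step with $\xi=1/\epsilon$. Then for every $N$,*

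$$\sum_s\big(\beta N-C_N(s)\big)_++\frac{\epsilon b}2\sum_{n=1}^N|\mathcal K_n|\le\frac{2H\ln A}{\epsilon}. \tag{4}$$

*In particular, the run sustains $\beta$, the policy changes at most $4H\ln A/(\epsilon^2b)$ times, and $D_n$ converges to a distribution that is at least $\beta$ everywhere.*

For $\lambda=\frac12$ and $\beta=(1-\epsilon)b$, the restart distributions $\mu_n$ therefore converge to a limit $\mu_\infty$ with

$$\max_\pi\|d^\pi/\mu_\infty\|_\infty\le\frac4{(1-\epsilon)\beta^*}.$$

We now turn to the number of rounds. Here nothing is assumed about $\beta^*$, and some states may be unreachable.

**Theorem 4.** *Run Algorithm 1 with a constant threshold $\beta$, and let $v_N=\max_\pi d^\pi(\mathcal K_N)$.*

*(i) With the imitation step and $\xi=0$, on every MDP and for every $N$,*

$$v_N\,(v_N/e)^{H\ln A/N}\le\frac{2\beta S}N.$$

*In particular, let $\epsilon\in(0,1)$, $N\ge H\ln A\,\ln(e/\epsilon)$ and $\beta=N\epsilon/(2eS)$. Then $v_N\le\epsilon$, and $\bar D_N>\epsilon/(2eS)$ outside $\mathcal K_N$.*

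*(ii) For $A\ge m\ge2$ there is an MDP with $m+1$ states and $\gamma m/2\le\mathfrak e\le m+1$ on which every perfect optimizer has $v_N\ge\gamma/2$, for all $N\le m$ and all $\beta\in[2/A,\,1-\gamma)$.*

Fix $\gamma$ and $\epsilon<\gamma/2$, and take $A=m^2$ with $m$ large. The threshold in (i) then lies in the range of (ii). With this same threshold, the imitation step needs $O(\ln m)$ rounds and a perfect optimizer needs more than $m$.

The term $\mathfrak e$ enters (1) through the sum $\sum_nD_{n+1}(\mathcal K_n)$, which includes the mass by which each new policy overshoots the threshold. The imitation step is controlled by $\sum_nD_n(\mathcal K_n)$, which contains no overshoot.

### 5.3 The exploration phase from samples

A draw from $D_n$ is obtained by chaining episodes along one trajectory from $s_0$, and takes at most $2H$ steps in expectation. The same holds for $\bar D_n$. Restarting from $\bar D_n$ lets us estimate values outside $\mathcal K_n$. Inside $\mathcal K_n$ no estimate is needed, because we now count an episode as successful as soon as it *meets* that set.

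> **Algorithm 2: sampled version.** Fix $\beta,\xi>0$ and $M$, and define $D_n,\mu_n$ as in Algorithm 1. For $n=1,\dots,N$:
> 1. Let $\hat D_n$ be the empirical distribution of $M$ draws from $D_n$. Set $\mathcal K_n=\{s:\sum_{i\le n}\hat D_i(s)\le\beta\}$.
> 2. Run $M$ further episodes. Each starts from a draw of $\bar D_n$, takes a uniform first action, and then follows $\pi_n$.
> 3. For $s\notin\mathcal K_n$, let $\hat Q_n(s,a)$ be the fraction that meet $\mathcal K_n$ among those starting with $(s,a)$, or 0 if there are none. For $s\in\mathcal K_n$, let $\hat Q_n(s,a)=1$.
> 4. Set $\pi_{n+1}(a|s)\propto\pi_n(a|s)\,(\xi+\hat Q_n(s,a))$.

The $2M$ trajectories of a round form one *batch*: the behaviour in each of them is fixed before any of them is observed.

**Theorem 5.** *Let $\epsilon,\delta\in(0,1)$ and $\ell=H\ln(e/\epsilon)$.*

*(i) For any $N\ge1$, put $w=\epsilon A^{-\ell/N}$ and run Algorithm 2 with*

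$$\xi=\frac w4,\qquad\beta=\frac{Nw}{24HS},\qquad M\ge3\cdot10^4\,\frac{H\ell^2SA}{w^2}\ln\frac{6NSA}\delta.$$

*With probability at least $1-\delta$, an episode of any policy from $s_0$ meets $\mathcal K_N$ with probability at most $\epsilon$, and $\bar D_N>w/(72HS)$ outside $\mathcal K_N$.*

*(ii) Let $\gamma\ge\frac12$, $\epsilon\le\frac14$ and $M\ge A$. Consider any algorithm that draws $N$ batches of $M$ trajectories from $s_0$, and outputs a set $\mathcal K$ and a rule for running and stopping a further trajectory. Let $\mu$ be the law of the last state of that trajectory. Suppose that on every MDP with $A$ actions and at most $\ell+2$ states, with probability at least $\frac12$, we have $\max_\pi d^\pi(\mathcal K)\le\epsilon$ and $\mu\ge1/M$ outside $\mathcal K$. Then*

$$N+1\ge\frac{\ell\ln A}{128\ln M}.$$

For $N=\lceil\ell\ln A\rceil$ we have $w\ge\epsilon/e$, and the total number of trajectories is $\tilde O(H^4SA/\epsilon^2)$. More generally, once $M$ exceeds a fixed polynomial in $S,A,H,1/\epsilon$ and $\ln(1/\delta)$, part (i) applies with $N=\lceil4\ell\ln A/\ln M\rceil$, since then $A^{2\ell/N}\le\sqrt M$. This matches (ii) up to a constant factor.

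### 5.4 The improvement phase

The output of Algorithm 2 gives gradient domination in the style of [KL02], with an explicit constant in place of the mismatch coefficient.

**Corollary 6.** *Take $N=\lceil\ell\ln A\rceil$ in Theorem 5(i). On its event, for every reward with values in $[0,1]$ and every policy $\pi$,*

$$V^*(s_0)-V^\pi(s_0)\le\epsilon+\frac{200H^2S}{\epsilon}\max_{\pi'}\big\langle\nabla_\pi V^\pi(\bar D_N),\,\pi'-\pi\big\rangle .$$

## 6 Limitations and future work

The negative results are worst-case statements, and we report no experiments. The MDP in Theorem 1(ii) has exponentially many actions, and its analysis uses exact visitation counts. The constants in Theorems 1 and 2 match only for $\lambda=0$.

Theorem 3 assumes exact policy evaluation. It gives a rate for $\bar D_N$ and bounds the number of policy changes, but it does not bound the round of the last change.

Theorem 5 is optimal in rounds only, and we make no such claim for its sample size. All results are tabular. Since (3) can be implemented by supervised learning on weighted episodes, an extension to function approximation is a natural next step.

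## Appendix A: Proofs of Theorems

For nonnegative functions $U_1,\dots,U_N$, we write $\tilde U=(\prod_nU_n)^{1/N}$ for their pointwise geometric mean.

**Lemma 1.** *Let $\pi_1$ be uniform and $\alpha\in(0,1]$. Suppose that policies $\pi_n$ and nonnegative functions $U_n,f_n$ on $\mathcal S$ satisfy, for all $s,a$ and $n\le N$,*

$$\pi_{n+1}(a|s)\,U_n(s)\ge\alpha\,\pi_n(a|s)\big[f_n(s)+\gamma\mathcal P_aU_n(s)\big].$$

*Then $\tilde U\ge\kappa\,[\tilde f+\gamma\mathcal P_a\tilde U]$ for every action $a$, where $\kappa=\alpha A^{-1/N}$.*

*Proof.* Applying the hypothesis for $n=N,N-1,\dots,1$ gives

$$\pi_{N+1}(a|s)\prod_nU_n(s)\ge\frac{\alpha^N}A\prod_n\big[f_n(s)+\gamma\mathcal P_aU_n(s)\big].$$

Use $\pi_{N+1}\le1$ and take $N$-th roots. Then apply Hölder's inequality in the form $\prod_n(\sum_jx_{nj})^{1/N}\ge\sum_j\prod_nx_{nj}^{1/N}$. ∎

The step (3) satisfies the hypothesis with equality, for $\alpha=1$, $U_n=\xi+V_n$ and $f_n=(1-\gamma)(\xi+r_n)$. Where $U_n(s)=0$, both sides vanish. Iterate the conclusion along an arbitrary policy $\pi$, and bound $\tilde U(s_0)$ by the arithmetic mean. With $\kappa=A^{-1/N}$ this gives

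$$\xi+\frac1N\sum_{n=1}^NV_n(s_0)\ge\mathbb E^\pi\big[\kappa^{T+1}G(s_T)\big],\qquad G=\prod_{n=1}^N(\xi+r_n)^{1/N}. \tag{5}$$

**Lemma 2.** *If an event $E$ has probability $v>0$ and $\kappa\in(0,1]$, then $\mathbb E[\kappa^{T+1}\mathbf 1_E]\ge v\,\kappa^{H\ln(e/v)}$.*

*Proof.* Write $v=\gamma^{k-u}$, with $k\ge0$ an integer and $u\in[0,1)$. Then

$$\mathbb E[T+1\mid E]\le\sum_{t\ge0}\min(1,\gamma^t/v)\le k+H\gamma^u\le k-u+H\le H\ln(e/v).$$

Here we used $\gamma^u\le1-u(1-\gamma)$ and $\ln(1/\gamma)\ge1/H$. Jensen's inequality concludes the proof. ∎

The counterexamples in Theorems 1, 2 and 4 have *state-independent transitions*: $\mathcal P(\cdot|s,a)=p_a$ for all $s$. Any probability not specified goes to $s_0$. In such an MDP, $d^\pi_\mu=(1-\gamma)\mu+\gamma\bar p$, where $\bar p=\sum_{s,a}d^\pi_\mu(s)\pi(a|s)p_a$ is a mixture of the $p_a$. Every mixture can occur.

Let $\bar p_n$ be the mixture of round $n$. With a perfect optimizer, $\bar p_{n+1}$ uses only actions that maximize $p_a(\mathcal K_n)$. For $s\ne s_0$ we have $D_n(s)=\theta D_{n-1}(s)+\gamma\bar p_n(s)$, with $D_0=0$. Summing over rounds,

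$$(1-\theta)C_n(s)+\theta D_n(s)=\gamma\sum_{t\le n}\bar p_t(s)\qquad(s\neq s_0). \tag{6}$$

On any MDP, (2) shows that a perfect optimizer satisfies

$$D_{n+1}(\mathcal K_n)\ge b\,|\mathcal K_n|. \tag{7}$$

For the linear schedule we write $q_n=\beta n-C_n$. Thus $q_0=0$, $q_n=q_{n-1}+\beta-D_n$ and $\mathcal K_n=\{q_n\ge0\}$.

### Proof of Theorem 1

**(i)** Let $z_n=(q_n+1)_+$ and $\Psi_n=\sum_sz_n(s)+\max_sz_n(s)$. On $\mathcal K_n$ we have $z_{n+1}=z_n+\beta-D_{n+1}$. Outside $\mathcal K_n$ we have $z_n<1$ and $z_{n+1}\le z_n+\beta$. Note that $(S+1)\beta\le2b\le2$. There are three cases.

- If $|\mathcal K_n|\ge2$, then (7) gives $\Psi_{n+1}-\Psi_n\le(S+1)\beta-2b\le0$.
- If $\mathcal K_n=\{g\}$ and $z_n(g)\ge2$, then $g$ maximizes both $z_n$ and $z_{n+1}$. Hence $\Psi_{n+1}-\Psi_n\le(S+1)\beta-2D_{n+1}(g)\le0$.
- Otherwise $\Psi_n\le S+3$, so $\Psi_{n+1}\le S+5$.

Since $\Psi_1\le(S+1)(1+\beta)\le S+3$, we get $\Psi_n\le S+5$ for all $n$. So $q_n$ is bounded above, and $\beta$ is sustained.

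**(ii)** The states are $s_0$, $g$ and *leaves* $1,\dots,m$. Let $c=1/(m+1)$. The actions are the vectors $a\in\{1,\dots,2m\}^m$, and we set $I(a)=\{i:a_i\le2i-1\}$. The action $a^\circ=(2m,\dots,2m)$ has $I(a^\circ)=\emptyset$; it leads to $g$ with probability $c$ and to no leaf. For every other action,

$$p_a(i)=c\,\mathbf 1\{i\in I(a)\},\qquad p_a(g)=\eta c\,(1-|I(a)|/m).$$

Every nonempty set of leaves equals some $I(a)$, and $p_a(s_0)\ge c$ for all $a$.

Each action satisfies $p_a(g)+\frac1m\sum_ip_a(i)\le c$, so $\beta^*\le\gamma c/2$. Equality is attained by mixing $a^\circ$ and $(1,\dots,1)$ equally. Put $h=\gamma c=2\beta^*$. The assumption on $\beta$ then reads

$$(1-2\theta)\beta>h/m,\qquad h\ge2\beta.$$

We claim that for every $n$, the set $\mathcal K_n$ excludes $s_0$, contains $g$, and contains at least one leaf.

Suppose the claim holds at a round $t$, and let $J$ be the set of leaves in $\mathcal K_t$. For $a\ne a^\circ$,

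$$p_a(\mathcal K_t)=c\,|I(a)\cap J|+\frac{\eta c}m\,(m-|I(a)|).$$

This is maximal exactly when $I(a)=J$, and the maximum exceeds $c=p_{a^\circ}(\mathcal K_t)$. Hence $\bar p_{t+1}(i)=c\,\mathbf 1\{i\in\mathcal K_t\}$ and $\bar p_{t+1}(g)\le\eta c$.

Now assume the claim for all $t<n$. We have $s_0\notin\mathcal K_n$, because $D_t(s_0)\ge h>\beta$ in every round. The uniform policy has $\bar p_1(g)\le c(\eta+1/A)$, and $A\ge2m$. So (6) gives

$$C_n(g)\le\frac{h\,(\eta n+1/A)}{1-\theta}\le\frac{hn}{(1-\theta)m}\le\beta n, \tag{8}$$

and $g\in\mathcal K_n$. It remains to find a leaf in $\mathcal K_n$.

First we show, for every leaf $i$ and $1\le t\le n$, that $q_t(i)<\beta$ and that $i\in\mathcal K_t$ implies $D_t(i)\le\beta$. For $t=1$ this follows from $q_1(i)=\beta-D_1(i)$ and $D_1(i)>0$. For $t>1$ we use induction:

- If $i\in\mathcal K_{t-1}$, then $D_t(i)\ge h\ge2\beta$, so $q_t(i)<0$.
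- If $i\notin\mathcal K_{t-1}$, then $q_t(i)<\beta-D_t(i)$.

Both assertions follow in either case.

Next let $Y_t(i)=(1-\theta)C_t(i)+\theta D_t(i)$. By (6), for $t<n$,

$$Y_1(i)=h\,\frac{2i-1}{2m},\qquad Y_{t+1}(i)=Y_t(i)+h\,\mathbf 1\{i\in\mathcal K_t\}.$$

The numbers $Y_1(i)+kh$, over all leaves $i$ and integers $k\ge0$, form the progression $(j+\frac12)h/m$, $j\ge0$. Let $x=(1-\theta)\beta n$. Since $x>h/m$, one of these numbers, say $y=Y_1(i)+kh$, lies in $(x-h/m,\,x]$.

Whenever this leaf $i$ belongs to $\mathcal K_t$ with $t<n$,

$$Y_t(i)\le(1-\theta)\beta(n-1)+\theta\beta=x-(1-2\theta)\beta<y.$$

So $Y_t(i)$ increases only while it is below $y$, and it does so in steps of $h$. Hence $Y_n(i)\le y\le x$, which gives $C_n(i)\le\beta n$. This proves the claim.

Finally, the first inequality of (8) gives $\limsup_N\bar D_N(g)\le\eta h/(1-\theta)\le4\eta\beta^*$. ∎

### Proof of Theorem 2

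**(i)** Put $h=\beta\tau$. It suffices to show by induction on $j$ that $C_{j\tau}\ge jh$ everywhere. The case $j=0$ is trivial.

In the block of rounds $(j-1)\tau<n\le j\tau$ the threshold is $jh$. Let $R_n=\sum_s(jh-C_n(s))_+$. By the induction hypothesis, $R_n\le h|\mathcal K_n|$. Both $R_n$ and $\mathcal K_n$ are nonincreasing within the block.

Suppose that $R_{j\tau}>0$. Then $\mathcal K_n$ shrinks in at most $S-1$ of the $\tau-1$ steps inside the block. In each of the other steps, (7) gives

$$R_n-R_{n+1}=D_{n+1}(\mathcal K_n)\ge b\lceil R_n/h\rceil.$$

Let $F(R)=\int_0^Rdx/\lceil x/h\rceil$. Each such step lowers $F(R_n)$ by at least $b$, and initially $F(R_n)\le F(hS)=hL_S$. Hence $0<F(R_{j\tau})\le hL_S-(\tau-S)b\le0$, a contradiction.

**(ii)** Let $\rho=1+\sqrt{\epsilon L_m}$ and $c=1/(2\rho m)$. The states are $s_0,1,\dots,m$. Action $0$ leads to each of $1,\dots,m$ with probability $c$. Action $k\in\{1,\dots,m\}$ leads to state $k$ with probability $\rho kc$. Action $0$ shows that $\beta^*\ge\gamma c$.

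Let $\mathcal K_n\subseteq\{1,\dots,m\}$ have largest element $k$. Then $\max_ap_a(\mathcal K_n)=\rho kc$, while $p_0(\mathcal K_n)\le kc$. If $\bar p_{n+1}$ gives weight $y$ to action $0$, the bound on the relative error yields $y(\rho-1)kc\le\epsilon\rho kc$. Therefore

$$\sum_{i=1}^m\frac{\bar p_{n+1}(i)}i=c\big(yL_m+(1-y)\rho\big)\le cL_m\Big(\frac{\epsilon\rho}{\rho-1}+\frac\rho{L_m}\Big)=cL_m\Big(\sqrt\epsilon+\frac1{\sqrt{L_m}}\Big)^2.$$

This holds for all but finitely many $n$. By (6),

$$L_m\min_s\bar D_N(s)\le\sum_{i=1}^m\frac{\bar D_N(i)}i\le\frac\gamma{(1-\theta)N}\sum_{n\le N}\sum_{i=1}^m\frac{\bar p_n(i)}i.$$

The result follows as $N\to\infty$. ∎

### Proof of Theorem 3

Let $\phi(s)$ be the fraction of rounds $n\le N$ with $s\in\mathcal K_n$. In (5) we have $G=\xi(1+\epsilon)^\phi$. Since $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$,

$$\xi+(1-\epsilon/2)\phi\le G\le\xi+1\le2/\epsilon.$$

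Moreover $\mathbb E[1-\kappa^{T+1}]\le\mathbb E[T+1]\ln(1/\kappa)=H\ln A/N$. Apply (5) to a policy with $d^\pi\ge\beta^*$ everywhere, and multiply by $N$:

$$\sum_nV_n(s_0)\ge(1-\epsilon/2)\,\beta^*\sum_n|\mathcal K_n|-\frac{2H\ln A}\epsilon. \tag{9}$$

At every state, $(q_n)_+-(q_{n-1})_+\le\mathbf 1\{q_n\ge0\}(q_n-q_{n-1})$. Summing over states and rounds, and using (2),

$$\sum_s(q_N(s))_+\le\sum_n\big(\beta|\mathcal K_n|-D_n(\mathcal K_n)\big)\le\sum_n\big(\beta|\mathcal K_n|-(1-\lambda)V_n(s_0)\big).$$

Together with (9) and $\beta\le(1-\epsilon)b$, this proves (4).

By (4), the run sustains $\beta$, and at most $4H\ln A/(\epsilon^2b)$ of the sets $\mathcal K_n$ are nonempty. When $\mathcal K_n$ is empty, (3) leaves the policy unchanged. After the last change, the map $D_n\mapsto D_{n+1}$ is a fixed $\lambda$-contraction in $\ell_1$, so $D_n$ converges. Its limit is also the limit of $\bar D_n$, and is therefore at least $\beta$. ∎

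### Proof of Theorem 4

**(i)** The sets $\mathcal K_n$ decrease, so $G=\mathbf 1_{\mathcal K_N}$ in (5). For each state, the rounds in which it belongs to $\mathcal K_n$ form an initial segment, during which it accumulates mass at most $\beta$. Hence, by (2),

$$\sum_nV_n(s_0)\le2\sum_nD_n(\mathcal K_n)\le2\beta S.$$

We may assume $v_N>0$. Apply (5) to a policy attaining $v_N$, and Lemma 2 to the event $\{s_T\in\mathcal K_N\}$. This gives

$$\frac{2\beta S}N\ge v_N\,\kappa^{H\ln(e/v_N)}=v_N(v_N/e)^{H\ln A/N}.$$

For the stated $N$ and $\beta$, the left side equals $\epsilon/e$. If $v_N>\epsilon$, the right side would exceed $\epsilon/e$. The bound on $\bar D_N$ is the definition of $\mathcal K_N$.

**(ii)** Choose distinct numbers $x_1,\dots,x_m\in[\frac12,1]$. Action $k\le m$ leads to state $k$ with probability $x_k$, and all other actions lead to $s_0$. Then $\max_\pi d^\pi(k)\ge\gamma/2$, which gives the bounds on $\mathfrak e$.

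Since $D_1(s_0)\ge1-\gamma>\beta$, no $\mathcal K_n$ contains $s_0$. If action $k$ has weight zero in $\bar p_2,\dots,\bar p_n$, then (6) gives $C_n(k)\le2/A\le\beta$, so $k\in\mathcal K_n$. While such a $k$ exists, exactly one action maximizes $p_a(\mathcal K_n)$. So for $N\le m$, rounds $2,\dots,N$ use at most $m-1$ actions, and some state $k$ remains in $\mathcal K_N$. ∎

### Proof of Theorem 5

**(i)** Let $\sigma=\beta/N$ and $\zeta=1/(4\ell)$. Let $W_n(s)$ be the probability that an episode of $\pi_n$ from $s$ meets $\mathcal K_n$. For $s\notin\mathcal K_n$, the quantity estimated by $\hat Q_n(s,a)$ is $Q'_n(s,a)=\gamma\mathcal P_aW_n(s)$, and $W_n(s)=\sum_a\pi_n(a|s)Q'_n(s,a)$.

*Concentration.* Let $\hat p$ be the mean of $k$ independent Bernoulli($p$) variables. For $u\in(0,1]$ and $x>0$, Bernstein's inequality gives

$$\mathbb P\big(|\hat p-p|>u(p+x)\big)\le2e^{-ku^2x/3}.$$

We apply it three times in each round, conditionally on the past.

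First, $u=\frac12$ and $x=\sigma$ give $|\hat D_n(s)-D_n(s)|\le\frac12(D_n(s)+\sigma)$. If this holds for all states up to round $n$, then

$$C_n\le3\beta\ \text{ on }\mathcal K_n,\qquad C_n>\beta/3\ \text{ outside }\mathcal K_n. \tag{10}$$

Second, given (10), each episode of step 2 starts with a given pair $(s,a)$, $s\notin\mathcal K_n$, with probability $p\ge\sigma/(3A)$. Taking $u=\frac14$ and $x=p$, at least $M\sigma/(6A)$ episodes do so.

Third, condition on the starting pairs. Then $u=\zeta$ and $x=\xi$ give

$$|\hat Q_n(s,a)-Q'_n(s,a)|\le\zeta\,(\xi+Q'_n(s,a))\qquad(s\notin\mathcal K_n). \tag{11}$$

There are at most $3NSA$ such events, and each fails with probability at most $2\exp(-M\sigma\zeta^2\xi/(18A))$. Since $18A/(\sigma\zeta^2\xi)=27648\,H\ell^2SA/w^2$, all of them hold with probability at least $1-\delta$. We work on this event. The bound on $\bar D_N$ follows from (10).

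*Upper bound on the geometric mean.* Let $U_n=\xi+W_n$. An episode that meets $\mathcal K_n$ stops at its first visit with probability $1/H$. With (2), this gives $W_n(s_0)\le Hd^{\pi_n}(\mathcal K_n)\le2HD_n(\mathcal K_n)$. The sets $\mathcal K_n$ decrease, so (10) gives $\sum_nD_n(\mathcal K_n)\le3\beta S$. Hence

$$\tilde U(s_0)\le\xi+6HS\sigma=w/2. \tag{12}$$

*Lower bound on the geometric mean.* Lemma 1 applies with $f_n=0$ and $\alpha=1-2\zeta\le(1-\zeta)/(1+\zeta)$. Indeed, for $s\notin\mathcal K_n$, (11) gives

$$\pi_{n+1}(a|s)\,U_n(s)\ge\alpha\,\pi_n(a|s)\,(\xi+Q'_n(s,a))\ge\alpha\,\pi_n(a|s)\,\gamma\mathcal P_aU_n(s).$$

For $s\in\mathcal K_n$ the policy is unchanged and $U_n(s)=\max U_n$, so the hypothesis holds there too.

Thus $(\kappa\gamma)^t\tilde U(s_t)$ is a nonnegative supermartingale along the unstopped trajectory of any policy, where $\kappa=\alpha A^{-1/N}$. Let $T'$ be the hitting time of $\mathcal K_N$. Since $\tilde U\ge1$ on $\mathcal K_N$,

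$$\tilde U(s_0)\ge\mathbb E(\kappa\gamma)^{T'}=\mathbb E\big[\kappa^{T'}\mathbf 1\{T'\le T\}\big]\ge\mathbb E\big[\kappa^{T+1}\mathbf 1\{T'\le T\}\big].$$

Suppose that $\mathbb P(T'\le T)>\epsilon$. Lemma 2 then gives $\tilde U(s_0)>\epsilon\kappa^\ell=\alpha^\ell w\ge w/2$, where $\alpha^\ell\ge1-2\zeta\ell=\frac12$ by Bernoulli's inequality. This contradicts (12).

**(ii)** Let $m$ be the largest integer with $\gamma^m>\epsilon$. We have $\ln(1/\epsilon)/\ln(1/\gamma)\ge2$ and $1/H\le\ln(1/\gamma)\le2/H$, so $\ell/8\le m\le\ell$.

Take a chain $0,1,\dots,m$ with $s_0=0$, and an absorbing trap. State $m$ is absorbing. At each state $i<m$, one correct action leads to $i+1$ and all others lead to the trap. The correct actions are chosen independently and uniformly.

Since $\max_\pi d^\pi(m)=\gamma^m>\epsilon$, a successful output has $\mu(m)\ge1/M$. Regard $M$ draws from the output as batch $N+1$. Let $X_n$ be the furthest state of the chain reached in the first $n$ batches, with $X_0=0$. Then $\mathbb P(X_{N+1}=m)\ge\frac12(1-1/e)>\frac14$.

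Given the first $n$ batches, the correct actions at states beyond $X_n$ are still independent and uniform. By a union bound, $\mathbb P(X_{n+1}\ge X_n+1+j)\le MA^{-j}$ for $j\geq1$. Hence

$$\mathbb E[X_{n+1}-X_n]\le1+\sum_{j\ge1}\min(1,MA^{-j})\le3+\log_AM\le4\log_AM.$$

It follows that $4(N+1)\log_AM\ge m/4\ge\ell/32$. ∎

### Proof of Corollary 6

Let $\Delta=V^*-V^\pi\in[0,1]$ and $u(s)=\max_aQ^\pi(s,a)-V^\pi(s)\ge0$. For an optimal action $a$ at $s$, we have $\Delta(s)\le u(s)+\gamma\mathcal P_a\Delta(s)$. Iterate this along an optimal policy until the hitting time $T'$ of $\mathcal K_N$. By Theorem 5(i) and $w\ge\epsilon/e$,

$$\Delta(s_0)\le\mathbb E\gamma^{T'}+H\max_{s\notin\mathcal K_N}u(s)\le\epsilon+\frac{72eH^2S}\epsilon\sum_s\bar D_N(s)\,u(s).$$

By the policy gradient formula, the maximum in the statement equals $H\sum_sd^\pi_{\bar D_N}(s)u(s)$. This is at least $\sum_s\bar D_N(s)u(s)$, because $d^\pi_{\bar D_N}\ge\bar D_N/H$. Finally, $72e<200$. ∎
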